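# Multiplier Rules of Arbitrary Order from Arcs of Half the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a function under the constraints $x\in B$, $g(x)\in C$, where $B$ and $C$ are closed convex subsets of Banach spaces and the data have locally Lipschitzian derivatives. At a local solution satisfying a directional metric regularity assumption, the growth rate of any real order $m\ge 2$ along an arc with critical direction equals a supremum over multipliers that move with the arc. The arc is needed only up to $o(t^{m/2})$. For finitely many scalar constraints, $k$ times differentiable data, and a polynomial arc whose rate of order $k$ is finite, this rate is given by a polynomial multiplier of degree less than $k/2$. When $B$ is the whole space and $C$ is finite dimensional and globally subanalytic, metric subregularity and a Legendre type condition yield, for $k$ times differentiable data, a characterization of growth of order $k$ by multipliers along Puiseux arcs of degree at most $k/2$. Neither degree can be lowered.

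**Key words.** higher-order optimality conditions, mathematical programming, metric subregularity, multipliers, Puiseux series

**AMS subject classifications.** 49K27, 90C30, 90C46, 90C48

## 1. Introduction.

Let $B$ and $C$ be closed convex subsets of Banach spaces $X$ and $Z$, let $f:X\to\mathbb R$ and $g:X\to Z$, and consider the problem

$$(\mathcal P)\qquad \text{minimize } f(x):\ x\in F:=B\cap g^{-1}(C).$$

Its second-order theory under Robinson's qualification condition is classical [4, 7]. Continuing [20], Penot [21, Thm. 30] associates a multiplier with each nonzero critical direction $v$ and each element of certain higher-order tangent sets to $C$. He assumes directional metric regularity and the Ben-Tal condition

$$T(T(C,g(x)),g'(x)v)-g'(x)(T(T(B,x),v))=Z. \tag{1}$$

His rule involves only two derivatives of the data. The same is true of its refinements and relatives for nonconvex sets in finite dimensions [2, 3, 11, 19, 22]. Necessary conditions of an order $k>2$ are given in [6, 14, 16]. They require at least $k-1$ coefficients of an arc to be chosen in advance.

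A second-order multiplier rule needs only the direction of an arc, because duality eliminates its acceleration. We show that duality eliminates the upper half of an arc at every order, with no loss of information, provided the multiplier is allowed to move.

Section 2 introduces growth rates along arcs and their dual estimates. The main result, Theorem 6 in section 3, states that these estimates are exact at a local solution. It holds at every real order $m\ge2$ for data with Lipschitzian derivatives, and it assumes directional metric regularity but not (1). Penot's rule follows from the case $m=2$, with an additional term that is needed when $B$ is curved. Section 4 shows that for finitely many scalar constraints the moving multiplier can be taken polynomial. In particular, a third-order condition can be attached to a direction alone. Section 5 gives a condition that is necessary and sufficient for growth of order $k$ when $B=X$ and $C$ is finite dimensional and globally subanalytic, under metric subregularity and a Legendre type condition. Section 6 compares these results with earlier ones.

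We write $\mathbb P:=\,]0,\infty[$, and $B(v,\rho)$ denotes an open ball. The tangent cone, normal cone, and support function of a convex set $D$ are $T(D,\cdot)$, $N(D,\cdot)$, and $\sigma_D$. The infimum of the empty set is $+\infty$.

## 2. Growth rates along arcs.

Throughout, $x\in F$, the maps $f$ and $g$ are Fréchet differentiable around $x$, and one of the following holds:

(H1) $f'$ and $g'$ are Lipschitzian around $x$;

(H2) $f$ and $g$ are twice differentiable at $x$.

Data that are $k$ times differentiable at $x$ with $k\ge3$ satisfy (H1). In both cases $f$ and $g$ are Lipschitzian with some rate $\nu$ on a ball around $x$. The critical cone is

$$K(x):=\{v\in T(B,x): f'(x)v=0,\ g'(x)v\in T(C,g(x))\}.$$

We say that *growth of order $m$* holds if there is $c>0$ such that $f(x')\ge f(x)+c\|x'-x\|^m$ for all $x'\in F$ near $x$.

DEFINITION 1. *Let $S\subset\mathbb P$ with $0\in\operatorname{cl}S$. An arc with direction $v$ is a map $a:S\to X$ such that $a(t)=x+tv+o(t)$. A width is a map $\delta:S\to\mathbb P$ such that $\delta(t)=O(t)$; when only (H2) is assumed, we allow only $\delta(t)=t$. The growth rate along $a$ for the width $\delta$ is*

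$$\gamma(a,\delta):=\sup_{\varepsilon>0}\ \liminf_{t\to0}\ \frac1{\delta(t)^2}\inf\{f(x')-f(x): x'\in F,\ \|x'-a(t)\|\le\varepsilon\delta(t)\}.$$

*For $\delta(t)=t^{m/2}$ with $m\ge2$ it is denoted by $\gamma_m(a)$.*

Limits are taken in $S$ and no continuity is required, so sequences are included. The rate does not change when $a$ is modified by $o(\delta)$. Thus $\gamma_m(a)$ measures $f$ at order $m$ but depends on $a$ only up to order $m/2$. If $\gamma(a,\delta)$ is finite, a diagonal argument gives $(t_n)\to0$ in $S$ and $x_n\in F$ such that

$$\|x_n-a(t_n)\|=o(\delta(t_n)),\qquad \delta(t_n)^{-2}(f(x_n)-f(x))\to\gamma(a,\delta). \tag{2}$$

Endow $W:=X\times Z$ with the sum norm, and set $G:=(I_X,g)$ and $D:=B\times C$. For $a\in X$ near $x$, $\lambda=(x^*,y)\in W^*$, and $\kappa>0$, let

$$L(a,\lambda):=f(a)+\langle\lambda,G(a)\rangle,\qquad \ell(a,\lambda):=L(a,\lambda)-\sigma_D(\lambda)-f(x),$$

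$$\ell_\kappa(a,\lambda):=\ell(a,\lambda)-\frac1{4\kappa}\|L'(a,\lambda)\|^2.$$

Derivatives of $L$ refer to its first variable. Note that $\ell(a,\lambda)\le f(a)-f(x)$ when $a\in F$. The set of multipliers is

$$M(x):=\{\lambda:\ell(x,\lambda)=0,\ L'(x,\lambda)=0\}.$$

It consists of the pairs $(x^*,y)\in N(B,x)\times N(C,g(x))$ such that $f'(x)+x^*+y\circ g'(x)=0$.

Let $\Lambda_\mu$ be the closed ball of $W^*$ with center $0$ and radius $\mu$. Given $\mu,R>0$, there are $\kappa_0>0$ and a function $\omega\ge0$ such that, for small $t$, all $\lambda\in\Lambda_\mu$, and all $a,a'\in B(x,Rt)$,

$$|L(a',\lambda)-L(a,\lambda)-L'(a,\lambda)(a'-a)|\le\kappa_0\|a'-a\|^2+\omega(t), \tag{3}$$

$$\|L'(a,\lambda)-L'(x,\lambda)\|\le\kappa_0\|a-x\|. \tag{4}$$

Under (H1) we take $\omega=0$. Under (H2) we can take $\omega(t)=o(t^2)$, since on this ball the remainders in the second-order expansions of $f$ and $g$ are $o(t^2)$ and their derivatives are $o(t)$. In both cases $\omega=o(\delta^2)$ for every width $\delta$.

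PROPOSITION 2. *For $a,a',\lambda$ as in (3) and $\kappa>0$ one has*

$$\ell(a',\lambda)\ge\ell_\kappa(a,\lambda)-(\kappa+\kappa_0)\|a'-a\|^2-\omega(t). \tag{5}$$

*Hence, for every arc $a$, every width $\delta$, and every bounded map $\lambda:S\to W^*$,*

$$\liminf_{t\to0}\delta(t)^{-2}\ell_\kappa(a(t),\lambda(t))\le\gamma(a,\delta).$$

*Proof.* Relation (5) follows from (3) and the inequality $\|L'\|\,\|u\|\le\|L'\|^2/(4\kappa)+\kappa\|u\|^2$. For the second assertion, apply (5) to the points $a'\in F$ with $\|a'-a(t)\|\le\varepsilon\delta(t)$, divide by $\delta(t)^2$, and let first $t$ and then $\varepsilon$ tend to $0$. ∎

For a given $\mu$ we use the penalized function, its linearization, and the best dual bound:

$$\begin{aligned}
\Phi(a)&:=f(a)-f(x)+\mu\, d(G(a),D)=\max_{\lambda\in\Lambda_\mu}\ell(a,\lambda),\\
\Phi_a(u)&:=f(a)-f(x)+f'(a)u+\mu\, d(G(a)+G'(a)u,D)=\max_{\lambda\in\Lambda_\mu}\,[\ell(a,\lambda)+L'(a,\lambda)u],\\
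\Theta_\kappa(a)&:=\max_{\lambda\in\Lambda_\mu}\ell_\kappa(a,\lambda).
\end{aligned}$$

We also use the Fenchel duality theorem: if $h_1$, $h_2$ are finite continuous convex functions, $A$ is linear and continuous, and $\inf(h_1+h_2\circ A)$ is finite, then this infimum equals $\max_\lambda[-h_1^*(-A^*\lambda)-h_2^*(\lambda)]$. It identifies $\Theta_\kappa(a)$ with the value of the prox-linear subproblem used in algorithms (see [9]).

LEMMA 3. *One has $\Theta_\kappa(a)=\inf_{u\in X}[\Phi_a(u)+\kappa\|u\|^2]$.*

*Proof.* Take $h_1(u):=f'(a)u+\kappa\|u\|^2$, $h_2(w):=\mu\,d(G(a)+w,D)$, and $A:=G'(a)$. Then $h_1^*(-A^*\lambda)=\|L'(a,\lambda)\|^2/(4\kappa)$, while $h_2^*(\lambda)$ equals $\sigma_D(\lambda)-\langle\lambda,G(a)\rangle$ on $\Lambda_\mu$ and $+\infty$ elsewhere. ∎

LEMMA 4. *If $a(t)\to x$, $\lambda(t)\in\Lambda_\mu$, and $\liminf_{t\to0}\ell_\kappa(a(t),\lambda(t))\ge0$, then every weak\* cluster point of $\lambda(t)$ as $t\to0$ belongs to $M(x)$.*

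*Proof.* We have $\ell(a(t),\lambda(t))=\ell(x,\lambda(t))+o(1)$ and $\ell(x,\cdot)\le0$. Hence $\ell(x,\lambda(t))\to0$ and $L'(a(t),\lambda(t))\to0$, so that $L'(x,\lambda(t))\to0$ by (4). Now $\ell(x,\cdot)$ is weak\* upper semicontinuous, and $L'(x,\cdot)u$ is weak\* continuous for each $u\in X$. ∎

## 3. Optimality conditions.

Our only qualification condition is the directional metric regularity assumption of [20, 21], now often called directional metric subregularity. For a direction $v$ it reads:

(DMR) there are $\mu_0,\rho_0>0$ such that $d(x+tu,F)\le\mu_0\,d(g(x+tu),C)$ whenever $t\in\,]0,\rho_0[$, $u\in B(v,\rho_0)$, and $x+tu\in B$.

For $v=0$ this is ordinary metric subregularity, and it implies (DMR) for every $v$ with the same $\mu_0$. We set

$$c_0:=\max(\mu_0,\,2+2\nu\mu_0),\qquad \mu_1:=2c_0(\nu+1),\qquad V_\rho:=\{x+tu: t\in\,]0,\rho[,\ u\in B(v,\rho)\}.$$

The next lemma is a directional form of exact penalization (compare [17]).

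LEMMA 5. *Let $x$ be a local solution to $(\mathcal P)$, let $v\in K(x)$ satisfy (DMR), and let $\mu\ge\mu_1$. There is $\rho>0$ such that for each $a\in V_\rho$ one can find $\bar a\in F$ with*

$$f(\bar a)\ge f(x),\qquad \Phi(a)\ge f(\bar a)-f(x)+\|\bar a-a\|. \tag{6}$$

*Moreover, $M(x)\cap\Lambda_{\mu_1}$ is nonempty.*

*Proof.* Given $a=x+tu\in V_\rho$, pick $b\in B$ with $\|b-a\|\le2d(a,B)$. Since $B$ is convex and $v\in T(B,x)$, we have $d(a,B)\le\rho t+d(x+tv,B)=\rho t+o(t)$. Thus, for $\rho$ small, $b=x+tu'$ with $u'\in B(v,\rho_0)$, and (DMR) gives

$$d(a,F)\le2d(a,B)+\mu_0\big(d(g(a),C)+2\nu\, d(a,B)\big)\le c_0\,d(G(a),D).$$

As $F$ is closed around $x$, there is $\bar a\in F$ with $\|\bar a-a\|\le2d(a,F)\le2\|a-x\|$. For $\rho$ small we get $f(\bar a)\ge f(x)$ and

$$\Phi(a)\ge f(\bar a)-f(x)+\Big(\frac{\mu}{2c_0}-\nu\Big)\|\bar a-a\|,$$

which proves (6).

Now take $\mu=\mu_1$. The directional derivative of $\Phi$ at $x$ is the convex function

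$$u\mapsto f'(x)u+\mu_1\,d\big(G'(x)u,T(D,G(x))\big).$$

It vanishes at $v$ and is nonnegative on $B(v,\rho)$ by (6), so its infimum on $X$ is $0$. Fenchel duality yields $\lambda_0\in N(D,G(x))\cap\Lambda_{\mu_1}$ with $L'(x,\lambda_0)=0$. ∎

THEOREM 6. *Assume (H1) or (H2). Let $x$ be a local solution to $(\mathcal P)$, let $v\in K(x)$ satisfy (DMR), and let $\mu\ge\mu_1$.*

(a) *There are $\rho_1,\kappa_1>0$ such that $\Theta_{\kappa_1}(x+tu)\ge-\omega(t)$ for $t\in\,]0,\rho_1[$ and $u\in B(v,\rho_1)$. In particular, under (H1), for every $a\in V_{\rho_1}$ there is $\lambda\in\Lambda_\mu$ such that*

$$\|L'(a,\lambda)\|^2\le4\kappa_1\,\ell(a,\lambda). \tag{7}$$

(b) *For every arc $a$ with direction $v$ and every width $\delta$,*

$$0\le\gamma(a,\delta)=\sup_{\kappa>0}\ \sup_{\lambda:S\to\Lambda_\mu}\ \liminf_{t\to0}\frac{\ell_\kappa(a(t),\lambda(t))}{\delta(t)^2}. \tag{8}$$

*Proof.* Take $\rho$ and $\lambda_0\in M(x)\cap\Lambda_\mu$ from Lemma 5. Use (3) and (4) with $R:=\|v\|+\rho$, and set $R':=2R/\rho\ge2$.

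(a) Let $a=x+tu_0$ with $t$ small and $u_0\in B(v,\rho/2)$. If $\|u\|\le\rho t/2$, then $a+u\in V_\rho$, so $\Phi(a+u)\ge0$, and (3) gives

$$\Phi_a(u)+\kappa_0\|u\|^2\ge\Phi(a+u)-\omega(t). \tag{9}$$

If $\|u\|\ge\rho t/2$, then $\|a-x\|\le R'\|u\|$. Since $\lambda_0\in M(x)$, relation (4) and the mean value inequality give

$$\Phi_a(u)\ge\ell(a,\lambda_0)+L'(a,\lambda_0)u\ge-\kappa_0\|a-x\|^2-\kappa_0\|a-x\|\,\|u\|\ge-\kappa_1\|u\|^2,$$

where $\kappa_1:=\kappa_0(R'^2+R')\ge\kappa_0$. Therefore

$$\Phi_a(u)+\kappa_1\|u\|^2\ge-\omega(t)\qquad\forall u\in X, \tag{10}$$

and Lemma 3 yields (a).

(b) By Proposition 2 the supremum in (8) is at most $\gamma(a,\delta)$, and by (a) it is nonnegative. It remains to show that it is at least $\beta$ whenever $0<\beta<\gamma(a,\delta)$.

Choose $\varepsilon>0$ such that, for small $t\in S$, one has $\varepsilon\delta(t)\le\rho t/2$ and

$$f(x')-f(x)\ge\beta\delta(t)^2\quad\text{whenever } x'\in F,\ \|x'-a(t)\|\le2\varepsilon\delta(t).$$

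Fix such a $t$ and write $a$, $\delta$ for $a(t)$, $\delta(t)$.

Let $\|u\|\le\varepsilon\delta$, and let $\bar a$ be associated with $a+u$ by (6). If $\|\bar a-a-u\|\le\varepsilon\delta$, then $\Phi(a+u)\ge f(\bar a)-f(x)\ge\beta\delta^2$. Otherwise $\Phi(a+u)\ge\varepsilon\delta\ge\beta\delta^2$, as $t$ is small. In both cases (9) gives

$$\Phi_a(u)+\kappa_0\|u\|^2\ge\beta\delta^2-\omega(t).$$

If $\|u\|\ge\varepsilon\delta$, then (10) gives the same inequality with $\kappa:=\kappa_1+\beta\varepsilon^{-2}$ in place of $\kappa_0$. By Lemma 3, $\Theta_\kappa(a(t))\ge\beta\delta(t)^2-\omega(t)$ for small $t$. It suffices to take for $\lambda(t)$ a maximizer in the definition of $\Theta_\kappa(a(t))$. ∎

Without constraints, (7) is Glaeser's inequality [12], which bounds the squared derivative of a nonnegative function by a multiple of its value. Inequality (7) mentions no order. Rules of a given order arise by expanding it along an arc, and letting the multiplier converge gives rules of the traditional kind.

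COROLLARY 7. *Under the assumptions of Theorem 6, let $a$ be an arc with direction $v$, and let $\delta$ be a width such that $\delta(t)^{-2}(f(a(t))-f(x))\to\alpha\in\mathbb R$. Then there is $\lambda\in M(x)\cap\Lambda_\mu$ such that $\langle\lambda,\zeta\rangle\le\alpha$ for every $\zeta\in W$ satisfying*

$$d\big(G(a(t))+\delta(t)^2\zeta,\,D\big)=o(\delta(t)^2).$$

*Proof.* By Theorem 6(a), there are $\lambda(t)\in\Lambda_\mu$ with $\ell_{\kappa_1}(a(t),\lambda(t))\ge-\omega(t)$. For $\zeta$ as in the statement,

$$-\omega(t)\le\ell(a(t),\lambda(t))\le f(a(t))-f(x)-\delta(t)^2\langle\lambda(t),\zeta\rangle+o(\delta(t)^2).$$

By Lemma 4, any weak\* cluster point of $\lambda(t)$ has the required properties. ∎

Following [21], for $r\ge0$ let $T^h_r(D,G(x),G'(x)v)$ be the set of limits of sequences $(\zeta_n)$ such that $G(x)+t_nG'(x)v+t_ns_n\zeta_n\in D$ for some $(t_n),(s_n)\to0_+$ with $t_n/s_n\to2r$.

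COROLLARY 8. *Assume (H2). Let $x$ be a local solution to $(\mathcal P)$ and let $v\in K(x)$ satisfy (DMR). For every $r\ge0$ and $(w,z)\in T^h_r(D,G(x),G'(x)v)$ there is $(x^*,y)\in M(x)\cap\Lambda_{\mu_1}$ such that $\langle x^*,v\rangle=\langle y,g'(x)v\rangle=0$ and*

$$r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)\ge\langle y,z\rangle+\langle x^*,w\rangle. \tag{11}$$

*Proof.* For any $\lambda=(x^*,y)\in M(x)$, the numbers $\langle x^*,v\rangle$ and $\langle y,g'(x)v\rangle$ are nonpositive and their sum is $-f'(x)v=0$, so both vanish. Let $\zeta:=(w,z)$, with sequences as above. Then $\langle\lambda,\zeta_n\rangle\le0$, which together with Lemma 5 settles the case $r=0$.

For $r>0$, apply Corollary 7 with $S:=\{t_n\}$, $a(t):=x+tv$, $\delta(t):=t$, and $\alpha:=\frac12f''(x)vv$ to the vector $\frac1{2r}\zeta-\frac12G''(x)vv$. ∎

If $x+tv\in B$ for small $t>0$, as happens when $B$ is polyhedral, one can take $w=0$ for every $z\in T^h_r(C,g(x),g'(x)v)$. This gives the conclusion of [21, Thm. 30] without (1). For a general $B$, the last term of (11), which is absent from the statement in [21], is needed.

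*Example* 1. Let $B:=\{\xi\in\mathbb R^2:\xi_2\ge\xi_1^2\}$, $C=Z=\mathbb R$, $g=0$, and $f(\xi):=\xi_2-\frac12\xi_1^2$. Then $0$ is a solution, and (DMR) and (1) hold for $v:=(1,0)$. However, $y=0$ and $f''(0)vv=-1$.

Formula (8) also yields a criterion without gap in arbitrary Banach spaces. It has to be checked only on a set that approximates $F$ to half the order.

COROLLARY 9. *Assume (H1). Let $m\ge2$ be real, and let $A\subset X$ satisfy $d(x',A)=o(\|x'-x\|^{m/2})$ as $x'\to x$ in $F\setminus\{x\}$. If there are $\mu,\kappa,c>0$ such that $\Theta_\kappa(a)\ge c\|a-x\|^m$ for all $a\in A$ near $x$, then growth of order $m$ holds. The converse is true if (DMR) holds for $v=0$.*

*Proof.* Given $x'\in F\setminus\{x\}$ near $x$, choose $a\in A$ with $\|a-x'\|=o(\|x'-x\|^{m/2})$. Then $\|a-x\|/\|x'-x\|\to1$, and (5) proves the first assertion.

Conversely, assume growth of order $m$, and suppose the condition fails for $\mu:=\mu_1$. There are points $a_n\to x$ with $\Theta_n(a_n)<\|a_n-x\|^m/n$. Lemma 5 gives $\Theta_n(x)=0$, so $a_n\ne x$. We may assume that the numbers $t_n:=\|a_n-x\|^{1/2}$ are distinct. Then $a(t_n):=a_n$ defines an arc with direction $0$, and $\delta(t):=t^m$ is a width. Growth gives $\gamma(a,\delta)>0$. Since $\Theta_\kappa$ is nondecreasing in $\kappa$, the supremum in (8) is at most $0$, a contradiction. ∎

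## 4. Application to nonlinear programming.

In this section $B=X$, $Z=\mathbb R^J$ with the sum norm, and

$$C:=\{z: z_i\le0\ \text{for } i\in I,\ \ z_i=0\ \text{for } i\notin I\}$$

for some $I\subset\{1,\dots,J\}$. Discarding inactive constraints, we assume $g(x)=0$. Whenever $B=X$, finiteness of $\ell(a,\lambda)$ forces $x^*=0$, and we identify $\lambda$ with $y$. Here $\ell(a,y)=L(a,y)-f(x)$ for $y\in N(C,0)$, and $\ell(a,y)=-\infty$ otherwise.

We show that (8) reduces to a statement about finitely many derivatives at $x$. The proof uses the rational dependence of the vertices of a linear program on a parameter, as in Jeroslow [18].

THEOREM 10. *Let $k\ge2$ be an integer, $q:=\lfloor k/2\rfloor$, and $p:=\lceil k/2\rceil$. Let $f$ and $g$ be $k$ times differentiable at a local solution $x$. Let $a(t):=x+tv_1+\dots+t^qv_q$, where $v_1$ satisfies (DMR), and assume $\gamma_k(a)<\infty$. Then $\gamma_k(a)\ge0$, and there is a polynomial $y(t)=y_0+\dots+t^{p-1}y_{p-1}$ such that $y(t)\in N(C,0)$ for small $t\ge0$ and*

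$$L'(a(t),y(t))=O(t^p),\qquad L(a(t),y(t))=f(x)+\gamma_k(a)\,t^k+o(t^k). \tag{12}$$

*No polynomial with values in $N(C,0)$ for small $t\ge0$ satisfies (12) with a larger coefficient of $t^k$.*

*Proof.* The last assertion follows from Proposition 2 on letting $\kappa\to\infty$, since $2p\ge k$.

Put $\gamma:=\gamma_k(a)$. It is nonnegative because $x$ is a local solution. Take $t_n$, $x_n$ as in (2). Then $x_n=x+t_nv_1+o(t_n)$ and $f(x_n)-f(x)=o(t_n)$, so $v_1\in K(x)$. Let $\mu:=\mu_1$ and $Y:=N(C,0)\cap[-\mu,\mu]^J$.

*Step 1: finitely many candidates.* Let $P(t,y)$ be the Taylor polynomial of degree $k$ of $t\mapsto L(a(t),y)-f(x)$. The Taylor polynomial of degree $k-1$ of $t\mapsto L'(a(t),y)$ takes its values in a finite dimensional subspace of $X^*$ that does not depend on $y$. Let $\chi_j(t,y)$ be its coordinates in a basis of this subspace, and let $s:=\sum_j|\chi_j|$. The functions $P$ and $\chi_j$ are polynomial in $t$ and affine in $y$. For some $c>0$, uniformly on $Y$,

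$$\ell(a(t),y)=P(t,y)+o(t^k),\qquad c^{-1}s(t,y)-o(t^{k-1})\le\|L'(a(t),y)\|\le c\,s(t,y)+o(t^{k-1}). \tag{13}$$

Fix $t$ and $\theta>0$. The function $P(t,\cdot)-\theta s(t,\cdot)$ is affine on each polytope obtained from $Y$ by prescribing the signs of the $\chi_j(t,\cdot)$. Its maximum on $Y$ is therefore attained at a vertex of such a polytope. This vertex is the unique solution of $J$ equations chosen among $\chi_j(t,y)=0$, $y_i=0$, and $y_i=\pm\mu$. By Cramer's rule there is a finite family $\mathcal R$ of rational maps, independent of $t$ and $\theta$, such that the maximum is attained at $\bar y(t)\in Y$ for some $\bar y\in\mathcal R$.

*Step 2: an optimal candidate.* Let $\beta<\gamma$. By (8), (13), and the inequality $\|L'\|^2/(4\kappa)\ge\varepsilon' t^{k/2}\|L'\|-\kappa\varepsilon'^2t^k$ with $\varepsilon'$ small, there is $\varepsilon>0$ such that

$$\max_{y\in Y}\,[P(t,y)-\varepsilon t^{k/2}s(t,y)]\ge\beta t^k\quad\text{for small }t.$$

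Hence some $\bar y\in\mathcal R$ satisfies, for $t$ in a subsequence of $(t_n)$,

$$\bar y(t)\in Y,\qquad P(t,\bar y(t))-\varepsilon t^{k/2}s(t,\bar y(t))\ge\beta t^k. \tag{14}$$

Since $\mathcal R$ is finite, one $\bar y$ serves for values of $\beta$ arbitrarily close to $\gamma$, with $\varepsilon$ and the subsequence depending on $\beta$. Fix this $\bar y$. A rational function has a constant sign for small $t>0$, so $\bar y(t)\in Y$ for all small $t>0$. Thus $\bar y$ has no pole at $0$.

On the other hand, (2), (3), (13), and the inequality $\ell(x_n,y)\le f(x_n)-f(x)$ give, uniformly on $Y$,

$$P(t_n,y)\le\gamma t_n^k+o(t_n^{k/2})\,s(t_n,y)+o(t_n^k). \tag{15}$$

By (14) and (15), $s(t,\bar y(t))=O(t^{k/2})$ along a subsequence. This function is rational for small $t>0$, so it is $O(t^p)$. As $p\le k-1$, (13) gives $L'(a(t),\bar y(t))=O(t^p)$.

The rational function $t^{-k}P(t,\bar y(t))$ has a limit as $t\to0_+$. This limit is at most $\gamma$ by (15) and at least $\gamma$ by (14). So $\bar y$ satisfies (12).

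*Step 3: truncation.* Let $y$ be the Taylor polynomial of degree $p-1$ of $\bar y$. In this step subscripts $i$ denote components. Each $y_i$ is either zero or has the same leading term as $\bar y_i$. Hence $y(t)\in N(C,0)$ for small $t\ge0$. The first relation in (12) is clearly preserved. For the second, it suffices to prove that

$$(\bar y_i(t)-y_i(t))\,g_i(a(t))=o(t^k)\quad\text{for each }i.$$

This is clear if $g_i(a(t))=O(t^{q+1})$, because $p+q=k$. Otherwise $g_i(a(t))=c_it^j+o(t^j)$ with $c_i\ne0$ and $j\le q$. By (2), $g_i(x_n)=c_it_n^j+o(t_n^j)$.

Relations (2), (3), and (12) for $\bar y$ show that $L(x_n,\bar y(t_n))-f(x_n)=o(t_n^k)$. This difference is the sum of the nonpositive numbers $\bar y_l(t_n)g_l(x_n)$, so each of them is $o(t_n^k)$. Since $\bar y_i$ is analytic at $0$, it follows that $\bar y_i(t)=o(t^{k-j})$. As $k-j\ge p$, we get $y_i=0$ and $\bar y_i(t)g_i(a(t))=o(t^k)$. ∎

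For $k=3$ the arc is a half-line. We obtain a rule for directions along which $f$ can be kept constant to second order.

COROLLARY 11. *Let $f$ and $g$ be three times differentiable at a local solution $x$, and let $v\in K(x)$ satisfy (DMR). Suppose that some $w\in X$ satisfies*

$$f'(x)w+f''(x)vv=0,\qquad g'(x)w+g''(x)vv\in T(C,g'(x)v).$$

*Then there are $y_0\in M(x)$ and $y_1\in\mathbb R^J$ such that $y_0+ty_1\in N(C,0)$ for small $t\ge0$ and*

$$L''(x,y_0)(v,\cdot)+y_1\circ g'(x)=0,\qquad\langle y_1,g'(x)v\rangle=0,$$

$$L'''(x,y_0)vvv+3\langle y_1,g''(x)vv\rangle\ge0.$$

*Proof.* Let $a(t):=x+tv$ and $b(t):=a(t)+\frac12t^2w$. Since $C$ is a polyhedral cone, $d(g(b(t)),C)=O(t^3)$. Also $f(b(t))-f(x)=O(t^3)$. By (DMR), $d(b(t),F)=O(t^3)$, and since $b(t)-a(t)=o(t^{3/2})$, we get $\gamma_3(a)<\infty$.

The first relation in (12) gives $y_0\in M(x)$ and the first equality. The coefficient of $t^2$ in the second relation gives $\frac12L''(x,y_0)vv+\langle y_1,g'(x)v\rangle=0$. Comparing this with the first equality evaluated at $v$, we find $\langle y_1,g'(x)v\rangle=0$. The coefficient of $t^3$ shows that the left side of the inequality is $6\gamma_3(a)$. ∎

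*Example* 2. The degree $p-1$ cannot be lowered. On $\mathbb R^2$ take $f(\xi):=-\xi_1^{p-1}\xi_2$, the constraint $\xi_2=0$, and $a(t):=(t,0)$. Then (12) forces $y(t)=t^{p-1}+O(t^p)$.

*Example* 3. For curved sets, polynomial multipliers do not suffice in (8), even at order two. Let

$$\psi(z_1,z_2):=\max_{0\le\theta\le1}(2\theta^2z_1+\theta z_2-\theta^4),\qquad C:=\{z\in\mathbb R^3: z_1\ge0,\ z_3\ge\psi(z_1,z_2)\},$$

and on $\mathbb R^2$ let $g(\xi):=(\xi_1,0,\xi_2)$ and $f(\xi):=\xi_2-\xi_1^2$. Near $0$ the set $F$ is given by $\xi_1\ge0$, $\xi_2\ge\xi_1^2$, so $0$ is a local solution. Condition (DMR) holds because $\psi$ is Lipschitzian. For $a(t):=(t,0)$ one has $\gamma_2(a)=0$.

Let $y$ be a polynomial with values in $\mathbb R^3$. If $y(0)\notin N(C,0)$, then $\limsup_{t\to0}\ell(a(t),y(t))<0$. Otherwise the second component of $y(t)$ is $O(t)$, since $0\le\psi(0,s)\le|s|^{4/3}$. As $(t,-2t^{3/2},0)\in C$, we then get $\ell(a(t),y(t))\le-t^2+O(t^{5/2})$.

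## 5. Necessary and sufficient conditions of order $k$.

Example 3 suggests allowing fractional powers. In this section $B=X$, $Z$ is Euclidean, and the closed convex set $C$ is globally subanalytic. This covers polyhedra, second-order cones, and cones of positive semidefinite matrices.

We call globally subanalytic sets and maps *definable* and use the following facts from [8].

- Semialgebraic sets are definable. So is the restriction of a real analytic function to a compact definable subset of its open finite dimensional domain.
- Sets described by first-order formulas involving definable sets are definable.
- A definable multimap with nonempty values has a definable selection.
- A bounded definable function of $t>0$ is, near $0$, a *Puiseux curve*, that is, a convergent power series in $t^{1/N}$ for some positive integer $N$.

DEFINITION 12. *A Puiseux arc of degree at most $\alpha$ is a finite sum $a(t)=x+tv+\sum_it^{\alpha_i}v_i$ with $v,v_i\in X$ and rational exponents $\alpha_i\in\,]1,\alpha]$.*

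The sufficient condition in [21, Thm. 31] assumes that $X$ is finite dimensional. We use the following weaker assumption.

(L) For each $y\in M(x)$, the form $L''(x,y)$ is coercive on some closed subspace of finite codimension.

It holds when $X$ is finite dimensional. It also holds when $X$ is a Hilbert space and each of these forms is a compact perturbation of a coercive form.

The next lemma adapts the Lyapunov–Schmidt reduction of a degenerate critical point [15] and the testing of analytic functions along curves [1]. The multiplier need not be unique, and it is kept as a parameter.

LEMMA 13. *Let $f$ and $g$ be continuous polynomials, assume (L), and let $M:=M(x)\cap\Lambda_\mu$ be nonempty. There is a compact convex neighborhood $U$ of $M$ in $\Lambda_\mu$ such that, for $\Phi_U:=\max_{y\in U}\ell(\cdot,y)$ and each $k\ge2$, one of the following holds:*

(i) *for some $c>0$, $\Phi_U(x')\ge c\|x'-x\|^k$ for all $x'$ near $x$;*

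(ii) *there is a Puiseux curve $b(t)=x+tv+o(t)$ in $X$ with $v\ne0$ and $\liminf_{t\to0}t^{-k}\Phi_U(b(t))\le0$.*

*Proof.* The set $M$ is compact, convex, and definable. Coercivity on a subspace persists under small changes of $y$. A finite covering of $M$ therefore gives a closed subspace $H\subset\ker f'(x)\cap\ker g'(x)$ of finite codimension on which the forms $L''(x,y)$, $y\in M$, are uniformly coercive. Write $X=E\oplus H$ with $E$ finite dimensional.

There are $\alpha,\rho>0$ such that

$$L''(x+\xi+\eta,y)(h,h)\ge2\alpha\|h\|^2\qquad\forall h\in H$$

whenever $\xi\in E$, $\eta\in H$, $\|\xi\|\le\rho$, $\|\eta\|\le\rho$, and $d(y,M)<2\rho$. The strongly convex function $\eta\mapsto L(x+\xi+\eta,y)$ then has a unique minimizer $\eta(\xi,y)$ on the closed ball of radius $\rho$ in $H$, since its minimizing sequences are Cauchy.

As $L'(x,y)$ vanishes on $H$, the derivative of this function at $\eta=0$ is $O(\|\xi\|)$. Hence $\eta(\xi,y)=O(\|\xi\|)$, uniformly in $y$. For small $\xi$ the minimizer is thus interior, and it is the only zero of $L'(x+\xi+\eta,y)|_H$ in the ball. The derivative of this map with respect to $\eta$ is an isomorphism from $H$ onto $H^*$, because a coercive symmetric form defines an equivalent Hilbert norm. By the analytic implicit function theorem [5, Chap. 4], $\eta(\cdot,\cdot)$ is analytic. Set

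$$U:=\{y\in\Lambda_\mu:d(y,M)\le\rho\},\qquad\Psi(\xi,y):=x+\xi+\eta(\xi,y),\qquad\varphi(\xi):=\max_{y\in U}\ell(\Psi(\xi,y),y).$$

On a small closed Euclidean ball of $E$, the function $\varphi$ is continuous and definable, and $\varphi(0)=0$.

Let $\bar y$ attain the maximum defining $\varphi(\xi)$. By stationarity in $\eta$, the derivative of $y\mapsto L(\Psi(\xi,y),y)$ is $g(\Psi(\xi,y))$. Let $y\in U$ with $\sigma_C(y)<\infty$. Comparing $\bar y$ with $\bar y+s(y-\bar y)$ as $s\to0_+$ and using the convexity of $\sigma_C$, we obtain

$$\langle y-\bar y,g(\Psi(\xi,\bar y))\rangle-\sigma_C(y)+\sigma_C(\bar y)\le0.$$

This proves the first relation below. The second follows from strong convexity:

$$\Phi_U(\Psi(\xi,\bar y))=\varphi(\xi),\qquad\Phi_U(x+\xi+\eta)\ge\varphi(\xi)+\alpha\|\eta-\eta(\xi,\bar y)\|^2. \tag{16}$$

Now $\|\xi+\eta\|\le O(\|\xi\|)+\|\eta-\eta(\xi,\bar y)\|$ and $k\ge2$. So (16) implies (i) if $\varphi(\xi)\ge c\|\xi\|^k$ near $0$ for some $c>0$, and in particular if $E=\{0\}$.

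Otherwise, choose definably a minimizer $\xi(t)$ of $\varphi$ on the Euclidean sphere of radius $t$ in $E$, and a corresponding $\bar y(t)$. Then $\liminf_{t\to0}t^{-k}\varphi(\xi(t))\le0$. The maps $\xi(\cdot)$ and $\bar y(\cdot)$ are Puiseux curves, and so is $b(t):=\Psi(\xi(t),\bar y(t))$. The ratio $\|b(t)-x\|/t$ is bounded above and bounded away from $0$, so $b(t)=x+tv+o(t)$ with $v\ne0$. The first relation in (16) gives (ii). ∎

THEOREM 14. *Let $B=X$, let $C$ be a closed convex globally subanalytic subset of a Euclidean space, and let $f$ and $g$ be $k$ times differentiable at $x\in F$, with $k\ge2$. Consider the following condition.*

$(\mathrm S_k)$ *There are $y_0\in M(x)$ and $\mu>\|y_0\|$ such that, for each Puiseux arc $a$ of degree at most $k/2$ with direction in $K(x)\setminus\{0\}$, there are $\kappa>0$ and a Puiseux curve $y(\cdot)$ in $\Lambda_\mu$ satisfying*

$$\liminf_{t\to0}\,t^{-k}\ell_\kappa(a(t),y(t))>0. \tag{17}$$

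(a) *If (DMR) holds for $v=0$, then growth of order $k$ implies $(\mathrm S_k)$.*

(b) *If (L) holds, then $(\mathrm S_k)$ implies growth of order $k$.*

*Proof.* Hats denote objects built from the Taylor polynomials of degree $k$ of $f$ and $g$ at $x$. These polynomials have the same $M(x)$, $K(x)$, and $L''(x,\cdot)$ as the original data. Uniformly for bounded $y$,

$$L(a,y)-\hat L(a,y)=o(\|a-x\|^k),\qquad L'(a,y)-\hat L'(a,y)=o(\|a-x\|^{k-1}). \tag{18}$$

Since $2(k-1)\ge k$, inequality (17) passes from $\ell$ to $\hat\ell$ and back after doubling $\kappa$.

(a) Take $\mu>\mu_1$ and $y_0\in M(x)\cap\Lambda_{\mu_1}$, as given by Lemma 5. For an arc $a$ as in $(\mathrm S_k)$, growth implies $\gamma_k(a)>0$. The functionals $\hat L'(a(t),y)$ all lie in one finite dimensional subspace of $X^*$; let $|\cdot|$ be a Euclidean norm on it. By (8), (18), and the equivalence of norms, there are $\beta,\kappa>0$ such that

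$$\Big\{y\in\Lambda_\mu:\ \hat\ell(a(t),y)-\frac1{4\kappa}|\hat L'(a(t),y)|^2\ge\beta t^k\Big\}$$

is nonempty for small $t$. This set depends definably on $t$. A definable selection is a Puiseux curve, and it satisfies (17) with a larger $\kappa$.

(b) Apply Lemma 13 to the Taylor polynomials. If (i) holds, growth follows from (18) and the inequality $f-f(x)\ge\Phi_U$ on $F$. Let us exclude (ii).

Suppose first that $v\notin K(x)$. We claim that $L'(x,y)v>0$ for some $y\in U\cap N(C,g(x))$. If $g'(x)v\notin T(C,g(x))$, choose $y'\in N(C,g(x))$ with $\langle y',g'(x)v\rangle>0$ and take $y:=y_0+sy'$ with $s>0$ small. Otherwise $f'(x)v=-\langle y_0,g'(x)v\rangle\ge0$, so $f'(x)v>0$, and we take $y:=(1-s)y_0$. In both cases

$$\hat\Phi_U(b(t))\ge\hat\ell(b(t),y)=tL'(x,y)v+o(t),$$

which contradicts (ii).

Suppose now that $v\in K(x)$. Let $a$ be obtained from $b$ by deleting the terms with exponents greater than $k/2$, and let $y(\cdot)$ be given by $(\mathrm S_k)$. By Lemma 4, $y(t)\in U$ for small $t$. Since $b(t)-a(t)=o(t^{k/2})$, relation (5) gives

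$$\hat\Phi_U(b(t))\ge\hat\ell(b(t),y(t))\ge\hat\ell_{2\kappa}(a(t),y(t))-o(t^k).$$

By (17), this again contradicts (ii). ∎

*Example* 4. For every $k\ge3$, the exponent $k/2$ itself is needed in $(\mathrm S_k)$. On $\mathbb R^3$, minimize $\xi_3$ subject to

$$g_\pm(\xi):=\pm(\xi_2^2-\xi_1^k)-\xi_1^{2k}-\xi_3\le0.$$

At $x=0$, both (L) and (DMR) hold, the latter because feasibility is restored by increasing $\xi_3$. The feasible points $(t,t^{k/2},-t^{2k})$ show that $0$ is not a local solution.

Here $K(0)=\{v:v_3=0\}$, and the two basis vectors $e_\pm$ of $\mathbb R^2$ belong to $M(0)$. For $\kappa=2$ and any arc $a=(a_1,a_2,a_3)$,

$$\ell_\kappa(a(t),e_\pm)=\pm\big(a_2(t)^2-a_1(t)^k\big)-\tfrac12a_2(t)^2+o(t^k).$$

Let $a$ be a Puiseux arc with direction $v\in K(0)\setminus\{0\}$ and with all exponents less than $k/2$. If $a_2\ne0$, then $t^{-k}a_2(t)^2\to\infty$, and (17) holds with $e_+$. If $a_2=0$, then $v_1\ne0$, and one of $e_\pm$ gives the limit $|v_1|^k$ in (17). So all these arcs pass the test.

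*Example* 5. Assumption (L) cannot be dropped, as a classical kind of example shows. On the Hilbert space of square summable sequences, with its canonical basis $(e_n)$, let $f(\xi):=\sum_{n\ge1}(\xi_n^2/n-\xi_n^3)$, with no constraint. Along any arc issued from $0$ with nonzero direction, $t^{-2}f(a(t))$ has a positive limit and $f'(a(t))=O(t)$. Hence $(\mathrm S_k)$ holds for all $k$. However, $f(2e_n/n)<0$ for all $n$.

## 6. Conclusion.

The new content of these results lies beyond order two. At order two, conditions for convex constraints in Banach spaces were developed by Gfrerer [10], and in finite dimensions a multiplier rule under directional metric subregularity alone is proved in [11]. Corollary 8 serves to place [21, Thm. 30] within Theorem 6, and we claim no priority for it. Since our duality relies on convexity, we do not recover the results for nonconvex sets in [2, 3, 11, 19].

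For $k>2$, the conditions of [6, 14, 16] are necessary conditions attached to at least $k-1$ coefficients of an arc. Corollary 7 has a similar form. Under (DMR), formula (8) needs the arc only to order $k/2$, applies to real orders and arbitrary closed convex sets, and gives the exact growth rate. In the setting of Theorem 14, its strict form is also sufficient. In the third-order condition of [6], the second coefficient of the arc appears together with the third derivative of the Lagrangian. Corollary 11 replaces that coefficient with a second multiplier subject to linear relations.

The halving of the order has an antecedent in Wigner's $2n+1$ rule of perturbation theory, whose version for equality constraints is described by Gonze [13]. That rule computes the expansion of a stationary value along a smooth family of solutions. Theorems 6, 10, and 14 are optimality conditions, and they assume neither such a family nor uniqueness of the multiplier. Examples 3 and 4 show that fractional exponents can then be unavoidable, both in the multiplier and in the arc.
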